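# Exact Continuity Conditions for Location M-Estimators Converging to a Normal or Stable Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all the moduli of continuity that can replace the Lipschitz condition in the linearization of M-estimators of location in $\mathbb R^d$, $d\ge2$. The kernel is assumed to be Lipschitz and differentiable in mean, and the risk to have a nonsingular Hessian. For normal limits, and a sampling density with finite Fisher information, a modulus $\omega$ suffices for all such kernels if and only if $\sum_j\omega(s_j)^2<\infty$. For stable limits of index $1<\alpha<2$, with norming $n^{1-1/\alpha}$ and a log-Lipschitz density, the condition is $j^{1-1/\alpha}\omega(s_j)\to0$. Here $s_j=2^{-2^j}$, except for normal limits in the plane, where $1/s_j$ grows like a tower. The first condition also decides the efficiency of maximum likelihood in location families with a positive density and finite Fisher information. It covers families in which the estimator is efficient although the likelihood ratio statistic is not bounded in probability.

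*AMS subject classifications:* primary 62F12; secondary 62E20, 60G17.

*Key words and phrases:* M-estimators, location families, stable distributions, modulus of continuity, concentration.

## 1. INTRODUCTION

We determine how rough the kernel of a multivariate location M-estimator may be if the estimator is to keep its usual normal or stable limit. Let $X,X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^d$, where $d\ge2$ throughout. Let $\rho:\mathbb R^d\to\mathbb R$ be continuous and put $g_\theta(x)=\rho(x-\theta)-\rho(x)$. We place the true parameter at $0$, take $\Theta=[-1,1]^d$, and let $\hat\theta_n$ be any measurable minimizer over $\Theta$ of $\sum_{i=1}^n\rho(X_i-\theta)$. A consistent minimizer over a larger set is such a minimizer with probability tending to one. Fix $1<\alpha\le2$ and let $a_n=n^{1-1/\alpha}$. The question is whether

$$a_n\hat\theta_n+V^{-1}a_nn^{-1}\sum_{i=1}^n\phi(X_i)\xrightarrow{\Pr}0,\tag{1.1}$$

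where $\phi$ is the derivative in mean of $g_\theta$ and $V$ is the Hessian of the risk. If $\phi(X)$ is in the normal domain of attraction of an $\alpha$-stable law, (1.1) gives a stable limit for $a_n\hat\theta_n$.

The smoothness required for (1.1) has been reduced many times since Cramér (1946); see Daniels (1961), Huber (1964, 1967) and Pollard (1985). For maximum likelihood with a real parameter, smoothness in quadratic mean is enough (Le Cam, 1970). In several dimensions one adds moments of order greater than $d$ (Ibragimov and Has'minskii, 1981), a Lipschitz condition with a square integrable constant (van der Vaart, 1998, Theorems 5.23 and 5.39), or convexity (Niemiro, 1992; Brunel, 2025). Chaining in two distances, as in Birgé and Massart (1998), can handle Hölder kernels. Arcones (2000) obtained normal and stable limits under VC or bracketing conditions. For convex criteria on the line, Ferger (2025) gave necessary and sufficient conditions for convergence in distribution.

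The multivariate methods just mentioned make the remainder in the local quadratic expansion uniformly small on bounded sets. We show that this is more than a location problem needs, and we find the exact requirement.

We write $PF=E[F(X)]$, $P_nF=n^{-1}\sum_iF(X_i)$ and $Q=[0,1]^d$. The Euclidean norm is $|\cdot|$, and $c,C$ are positive constants whose values may change. Put
$$\|Y\|=(E|Y|^2)^{1/2}\ \text{ if }\alpha=2,\qquad \|Y\|=\sup_{u>0}u\Pr\{|Y|>u\}^{1/\alpha}\ \text{ if }\alpha<2,$$
and $\|F\|=\|F(X)\|$. Truncation gives, for an event $A$ and i.i.d. copies $Y_i$ of $Y$,

$$E[|Y|I_A]\le C\|Y\|\Pr(A)^{1-1/\alpha},\qquad E\Big|\sum_{i=1}^n(Y_i-EY_i)\Big|\le Cn^{1/\alpha}\|Y\|.\tag{1.2}$$

A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)\ge s$. The last requirement is a normalization, since adding $s$ to $\omega(s)$ changes none of our criteria. We call the case $d=\alpha=2$ *critical*. Define $s_j=2^{-\ell_j}$, $j\geq 1$, where

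$$\ell_j=2^j\ \text{ in the noncritical case},\qquad \ell_1=32,\quad \ell_{j+1}=2^{\ell_j/4}\ \text{ in the critical case}.$$

Consider all pairs $(\rho,f)$ satisfying conditions (A.1)–(A.4) of Section 2. These ask for a locally quadratic risk, a kernel that is smooth in mean and has modulus $\omega$ up to a random scale, and a density that has finite Fisher information ($\alpha=2$) or is log-Lipschitz ($\alpha<2$). Our main result is that (1.1) holds for every such pair if and only if

$$\sum_{j=1}^\infty\omega(s_j)^2<\infty\quad(\alpha=2),\qquad\qquad j^{1-1/\alpha}\omega(s_j)\to0\quad(1<\alpha<2).\tag{1.3}$$

Necessity refers to the whole class. An individual kernel may behave well without (1.3).

In Section 2 we give the principle behind the proof. The remainder may be large, provided that its suprema over congruent cubes are asymptotically equal.

In Section 3 we prove an inequality for sums of independent continuous random functions. It rests on the fact that, at a given point and scale $s_j$, only a few summands can have a large increment. The stopping time decomposition is that of Ossiander (1987). The measurement of increments by $E[|Y|\wedge Y^2]$ follows Klass (1980) and Theorem 6 of Arcones (2000). Entropy on an iterated logarithmic scale also appears in the work of Marcus and Pisier (1984) on $1$-stable processes.

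In Section 4 we prove that (1.3) is sufficient. The supremum of the remainder over a cube concentrates around its mean. This mean may diverge, but translation equivariance makes it almost independent of the position of the cube. We also obtain a rate of convergence for every modulus, and we treat maximum likelihood.

In Section 5 we prove that (1.3) is necessary. The obstruction is a random fluctuation when $\alpha=2$ and a bias when $\alpha<2$.

In Section 6 we specialize to iterated logarithmic moduli. There we find location families in which maximum likelihood is efficient and Wilks' theorem fails. No argument that makes the remainder uniformly small can cover these families.

## 2. LINEARIZATION WITHOUT A SMALL REMAINDER

Given a modulus $\omega$, put $\Omega(b,s)=b^{2-\alpha}\omega(b^{\alpha-1}s)$. This is $\omega(bs)$ if $\alpha=2$, and it is $bs$ if $\omega(s)=s$. It is nondecreasing in both arguments, $\Omega(b,s)\ge bs$, and

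$$n^{-1}a_n^2\,\Omega(b,s/a_n)=\Omega(bn^{-1/\alpha},s).\tag{2.1}$$

We use the following conditions, in which $L$ is a finite constant.

**(A.1)** $M(\theta):=Pg_\theta>0$ on $\Theta\setminus\{0\}$, and $M(\theta)=\frac12\theta'V\theta+o(|\theta|^2)$ with $V$ positive definite.

**(A.2)** $\|g_{\theta_1}-g_{\theta_2}\|\le L|\theta_1-\theta_2|$ on $\Theta$, and there is $\phi:\mathbb R^d\to\mathbb R^d$ such that $r_\theta:=g_\theta-\theta'\phi$ satisfies $\|r_\theta\|=o(|\theta|)$.

**(A.3)** There is a function $B\ge0$ with $\|B\|<\infty$ such that
$$|g_{\theta_1}(x)-g_{\theta_2}(x)|\le L\,\Omega(B(x),|\theta_1-\theta_2|),\qquad x\in\mathbb R^d,\quad\theta_1,\theta_2\in\Theta.$$

**(A.4)** If $\alpha=2$, $f$ has finite Fisher information, that is, $\sqrt f\in W^{1,2}(\mathbb R^d)$. If $\alpha<2$, $f$ is positive and $\log f$ is Lipschitz.

Conditions (A.1) and (A.2) give $\|\phi\|<\infty$, $P\phi=0$, and $M(\theta)\ge c|\theta|^2$ on $\Theta$. By (A.3), $\sup_\Theta|g_\theta|\le C(1+B)$. Hence $\hat\theta_n$ is consistent for every modulus, by the uniform law of large numbers.

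Define
$$\Lambda_n(t)=-a_n^2P_ng_{t/a_n},\qquad T_n=-a_nP_n\phi,\qquad R_n(t)=\Lambda_n(t)-t'T_n+\tfrac12t'Vt.$$
Then $a_n\hat\theta_n$ maximizes $\Lambda_n$ over $a_n\Theta$, and $T_n=O_{\Pr}(1)$ by (1.2).

**LEMMA 1.** *Suppose that $V$ is positive definite, that $T_n$ and $a_n\hat\theta_n$ are $O_{\Pr}(1)$, and that*

$$\sup_{v+\delta Q}R_n-\sup_{\delta Q}R_n\xrightarrow{\Pr}0\qquad\text{for each }v\in\mathbb R^d,\ 0<\delta\le1.\tag{2.2}$$

*Then (1.1) holds.*

*Proof.* Let $\hat t=a_n\hat\theta_n$ and $\tilde t=V^{-1}T_n$. Up to an event of arbitrarily small probability, both lie in a fixed ball. Cover this ball by finitely many cubes $v+\delta Q$. Let $t^*$ maximize $R_n$ on a cube containing $\tilde t$. By (2.2), $R_n(\hat t)\le R_n(t^*)+o_{\Pr}(1)$. Since $\Lambda_n(\hat t)\ge\Lambda_n(t^*)$,
$$(\hat t-\tilde t)'V(\hat t-\tilde t)\le(t^*-\tilde t)'V(t^*-\tilde t)+o_{\Pr}(1)\le C\delta^2+o_{\Pr}(1).$$
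As $\delta$ is arbitrary, the lemma follows. ∎

## 3. AN INEQUALITY FOR SUMS OF CONTINUOUS RANDOM FUNCTIONS

Let $\xi_1,\dots,\xi_n$ be independent random continuous functions on $Q$ with $\xi_i(0)=0$. We assume that, for all $s,t\in Q$ and $u>0$,

$$\begin{aligned}&\textstyle\sum_iE|\xi_i(s)-\xi_i(t)|^2\le|s-t|^2&&\text{if }\alpha=2,\\ &\textstyle\sum_i\Pr\{|\xi_i(s)-\xi_i(t)|>u|s-t|\}\le u^{-\alpha}&&\text{if }\alpha<2.\end{aligned}\tag{3.1}$$

Let $Z=\sum_i(\xi_i-E\xi_i)$ and $W_i(\delta)=\sup_{|s-t|\le\delta}|\xi_i(s)-\xi_i(t)|$. For $q=1,2$, put
$$A_k(q)=\sup_\tau\sum_{i=1}^nW_i(s_{\tau(i)})^q,$$
where $\tau$ ranges over the *injective* maps from $\{1,\dots,n\}$ into $\{k,k+1,\dots\}$.

**THEOREM 2.** *Under (3.1) there is a random variable $N\ge1$ with $\Pr\{N>x\}\le Ce^{-cx}$ such that, for every $k\ge1$,*
$$\sup_{|s-t|\le s_k}|Z(s)-Z(t)|\le N\big(s_k^{1/4}+A_k(1)\big),$$
$$\sup_{|s-t|\le s_k}\sum_i|\xi_i(s)-\xi_i(t)|^2\le N\big(s_k^{1/4}+A_k(2)\big).$$
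*In particular,*

$$\sup_Q|Z|\le CN(1+A_1(1)),\qquad\sup_Q\sum_i\xi_i^2\le CN(1+A_1(2)).\tag{3.2}$$

*The constants depend only on $d$ and $\alpha$.*

*Proof.* For $t\in[0,1)^d$, let $\pi_jt$ be the lower corner of the dyadic cube of side $s_j$ containing $t$. Put $u_j=s_j^{1/2}$ and $\Delta_{ij}(t)=\xi_i(\pi_{j+1}t)-\xi_i(\pi_jt)$. In the noncritical case let $H_{ij}(t)=|\Delta_{ij}(t)|$. In the critical case let
$$H_{ij}(t)=\max\{|\Delta_{ij}(s)|:\pi_js=\pi_jt\}.$$
We claim that

$$\sum_iE\big[(H_{ij}(t)/u_j)\wedge(H_{ij}(t)/u_j)^2\big]\le Cs_j^{1/2}.\tag{3.3}$$

In the noncritical case, (3.1) bounds the left side by $C(s_j/u_j)^\alpha$, which is enough.

In the critical case, fix $\ell_j<l\le\ell_{j+1}$. The square of side $s_j$ containing $t$ has $(2^ls_j)^2$ dyadic points of order $l$. Each is within $2^{1/2-l}$ of its predecessor of order $l-1$. If $H_i^{(l)}$ is the largest absolute increment of $\xi_i$ over these pairs, then $\sum_iE(H_i^{(l)})^2\le2s_j^2$. Now $H_{ij}\le\sum_lH_i^{(l)}$ and $\ell_{j+1}=s_j^{-1/4}$. Minkowski's inequality gives $\sum_iEH_{ij}^2\le2s_j^{3/2}$, and (3.3) follows.

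Let $N_j=\max_t\#\{i:H_{ij}(t)>u_j\}$. In both cases the maximum is over at most $s_j^{-2d}$ cubes. By independence and (3.3), for integers $x\ge4d+2$,
$$\Pr\{N_j\ge x\}\le s_j^{-2d}(Cs_j^{1/2})^x/x!\le s_jC^x/x!.$$

Next let $\eta_{ij}(t)=u_j^{-1}\Delta_{ij}(t)I_{\{H_{ij}(t)\le u_j\}}$. Then $|\eta_{ij}|\le1$ and $\sum_iE\eta_{ij}^2\le C$. Hence $\exp|\sum_i(\eta_{ij}-E\eta_{ij})|$ and $\exp\sum_i\eta_{ij}^2$ have expectations at most $C$. These variables depend on $t$ only through $\pi_{j+1}t$, which takes $2^{d\ell_{j+1}}$ values. Therefore
$$N_j':=\ell_{j+1}^{-1}\max_t\Big(\Big|\sum_i(\eta_{ij}(t)-E\eta_{ij}(t))\Big|\vee\sum_i\eta_{ij}(t)^2\Big)$$
satisfies $\Pr\{N'_j>x\}\le Ce^{-(x-d)\ell_{j+1}}$. Summing these bounds over $j$ shows that $N_0=1\vee\sup_j(N_j\vee N_j')$ has an exponential tail.

Fix $k$ and $t$, and write
$$\xi_i(t)-\xi_i(\pi_kt)=y_i+z_i,\qquad y_i=\sum_{j\ge k}u_j\eta_{ij}(t).$$
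Since $u_j\ell_{j+1}\le Cs_j^{1/4}$,

$$\Big|\sum_i(y_i-Ey_i)\Big|\le CN_0s_k^{1/4},\qquad\Big(\sum_iy_i^2\Big)^{1/2}\le CN_0^{1/2}s_k^{1/4}.\tag{3.4}$$

The functions $E\xi_i$ are continuous by (3.1). Telescoping and (3.3) give

$$\Big|\sum_iEz_i\Big|\le\sum_{j\ge k}\sum_iE[H_{ij}I_{\{H_{ij}>u_j\}}]\le Cu_k.\tag{3.5}$$

Let $\tau(i)$ be the first $j\ge k$ with $H_{ij}(t)>u_j$. If there is none, $z_i=0$ by continuity. Otherwise
$$z_i=\xi_i(t)-\xi_i(\pi_{\tau(i)}t)-\sum_{j\ge\tau(i)}u_j\eta_{ij}(t),$$
so $|z_i|\le CW_i(s_{\tau(i)})+2u_{\tau(i)}$. The map $\tau$ takes each value at most $N_0$ times. Its domain thus splits into at most $N_0$ sets on which it is injective, and

$$\sum_i|z_i|^q\le CN_0(A_k(q)+u_k),\qquad q=1,2.\tag{3.6}$$

Relations (3.4)–(3.6) prove both inequalities for the pairs $(t,\pi_kt)$. They extend by continuity to closed cubes. Two points at distance at most $s_k$ lie in intersecting closed cubes of side $s_k$, so the theorem holds with $N=CN_0$. For (3.2), join $0$ to $t$ by a bounded number of steps of length at most $s_1$. ∎

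The bound on the sum of squares controls the fluctuations of a supremum, whatever the size of its mean.

**LEMMA 3.** *Let the $\xi_i$ be bounded, let $F\subset Q$ be compact, and let $\mu$ be a nonrandom continuous function. Put $S=\sup_F(\sum_i\xi_i-\mu)$ and $U=\sup_F\sum_i\xi_i^2$. Then*
$$\operatorname{Var}S\le4EU,\qquad E(S-ES)_+^q\le(12q)^{q/2}EU^{q/2}\quad(q\ge2).$$

*Proof.* Let $S_i$ be obtained from $S$ by replacing $\xi_i$ with an independent copy. Let $V^+=\sum_iE[(S-S_i)_+^2\mid\xi_1,\dots,\xi_n]$. Evaluating at a point where $S$ is attained gives $V^+\le2U+2EU$. The Efron–Stein inequality states that $\operatorname{Var}S\le EV^+$. Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) gives $E(S-ES)_+^q\le(3q)^{q/2}E(V^+)^{q/2}$ for $q\ge2$. ∎

From now on we write $\gamma=2/\alpha-1$ and $\omega_j=j^{-\gamma}\omega(s_j)$.

**LEMMA 4.** *Suppose that $W_i(s)\le C\,\Omega(\beta_i,s)$, where $\beta_i=K\wedge(B_in^{-1/\alpha})$, $K\ge1$, and the $B_i\geq 0$ are i.i.d. with $\|B_i\|\le C$. Then*
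$$A_k(q)\le D\sum_{j=1}^n\big(j^{-\gamma}\omega(s_{j+k-1})\big)^q,\qquad k\geq 1,\quad q=1,2,$$
*where every moment of $D$ is bounded uniformly in $n$.*

*Proof.* By concavity, $\Omega(\beta_i,s)\le K\beta_i^{2-\alpha}\omega(s)$. Let $\beta_{(1)}\ge\dots\ge\beta_{(n)}$ be the ordered values and let $D_0=\max_jj^{1/\alpha}\beta_{(j)}$. The rearrangement inequality gives the bound with $D=CK^2(1+D_0)^2$. Since $\beta_{(j)}\le K$,
$$\Pr\{D_0>x\}\le\sum_{j>(x/K)^\alpha}\binom nj\Big(\frac{Cj}{nx^\alpha}\Big)^j\le\sum_{j>(x/K)^\alpha}(Cex^{-\alpha})^j.$$
This decreases faster than any power of $x$. ∎

## 4. CONVERGENCE OF LOCATION M-ESTIMATORS

We first obtain a rate of convergence valid for every modulus.

**THEOREM 5.** *Under (A.1)–(A.4), $a_n\hat\theta_n=O_{\Pr}(\kappa_n)$, where*
$$\kappa_n=1+\Big(\sum_{j=1}^n\omega_j^2\Big)^{1/2}+a_n^{-1}\sum_{j=1}^n\omega_j.$$

*Proof.* Fix $K\ge1$. The event $E_K=\{\max_{i\le n}B(X_i)\le Kn^{1/\alpha}\}$ has probability at least $1-\|B\|^\alpha K^{-\alpha}$. It suffices to argue on $E_K$, with constants that may depend on $K$.

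For $y\in\mathbb R^d$, put $\zeta_y(t)=-n^{-1}a_n^2g_{t/a_n}(y)$, $t\in Q$, if the increments of this function are bounded by $L\Omega(K,|s-t|)$. Otherwise put $\zeta_y=0$. Call $v$ *admissible* if $v+Q\subset a_n\Theta$. For such $v$ define
$$\xi_i^v=\zeta_{X_i-v/a_n},\qquad\mu_v=nE\xi_1^v,\qquad S(v)=\sup_Q\Big(\sum_i\xi_i^v-\mu_v\Big),\qquad m(v)=ES(v).$$

We have $g_\theta(x-\theta_1)=g_{\theta+\theta_1}(x)-g_{\theta_1}(x)$. So by (A.2) the $\xi_i^v/L$ satisfy (3.1). By (A.3) and (2.1), Lemma 4 applies, and $\xi_i^v$ is not truncated when $B(X_i)\le Kn^{1/\alpha}$. From (3.2) and Lemmas 3 and 4, uniformly in admissible $v$,

$$\operatorname{Var}S(v)\le C\kappa_n^2,\qquad E(S(v)-m(v))_+^{d+1}\le C\kappa_n^{d+1},\qquad0\le m(v)\le Ca_n\kappa_n.\tag{4.1}$$

The main step is to show that

$$|m(v)-m(0)|\le C\kappa_n(1+|v|).\tag{4.2}$$

Suppose that $\alpha<2$. For a law $G$ and an i.i.d. sample $Y_i$ from $G$, let $\mathcal M(G)=E\sup_t\sum_i(\zeta_{Y_i}(t)-E\zeta_{Y_i}(t))$. For any bounded family $\zeta$ of continuous functions and $0<p<1$,

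$$\tilde G\ge pG\quad\Longrightarrow\quad\mathcal M(\tilde G)\ge p\,\mathcal M(G).\tag{4.3}$$

Indeed, let $\tilde Y_i=Y_i$ with probability $p$, and otherwise draw $\tilde Y_i$ independently from $(\tilde G-pG)/(1-p)$. The conditional expectation of $\zeta_{\tilde Y_i}-E\zeta_{\tilde Y_i}$ given $Y_i$ is $p(\zeta_{Y_i}-E\zeta_{Y_i})$, and Jensen's inequality gives (4.3). By (A.4), the ratio of the densities of $X-v/a_n$ and $X$ lies between $e^{-C|v|/a_n}$ and $e^{C|v|/a_n}$. Applying (4.3) in both directions gives $|m(v)-m(0)|\le Cm(0)|v|/a_n$, and hence (4.2).

Suppose that $\alpha=2$. Let $f_v$ be the density of $X-v/\sqrt n$. By (A.4), $\|\sqrt{f_v}-\sqrt{f_w}\|_{L^2}\le C|v-w|/\sqrt n$. So there is $c_0>0$ such that, if $|v-w|\le c_0$, the laws of the two shifted samples are within $1/2$ in total variation. For admissible $v,w$, the Cauchy–Schwarz inequality gives
$$|\mu_v(t)-\mu_w(t)|\le n\|\sqrt{f_v}-\sqrt{f_w}\|_{L^2}\big(\|\xi_1^v(t)\|+\|\xi_1^w(t)\|\big)\le C|v-w|.$$
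Thus, for $|v-w|\le c_0$, the variables $S(v)$ and $S(w)$ are the same function of the respective shifted samples, up to a bounded error. Each is within $C\kappa_n$ of its mean with probability at least $0.9$. The two corresponding sets of samples must intersect, so $|m(v)-m(w)|\le C\kappa_n$. Subdividing the segment from $0$ to $v$ gives (4.2).

Now put $Y_i(v)=-n^{-1}a_n^2g_{v/a_n}(X_i)I_{\{B(X_i)\le Kn^{1/\alpha}\}}$. On $E_K$,
$$\Lambda_n(v+t)=\sum_iY_i(v)+\sum_i\xi_i^v(t),\qquad t\in Q.$$
By (1.2), the right side has expectation $-a_n^2M((v+t)/a_n)+O(1+|v|)$. With (4.2), this gives $c_1>0$ such that, on $E_K$,

$$\sup_{v+Q}\Lambda_n\le m(0)-4c_1|v|^2+C\kappa_n(1+|v|)+\sum_i(Y_i(v)-EY_i(v))+(S(v)-m(v)).\tag{4.4}$$

Let $|v|\ge\kappa_n$. By (A.3), $|Y_i(v)|\le C|v|$, and then (A.2) gives $\sum_iEY_i(v)^2\le C|v|^2$. By Bernstein's inequality, the sum in (4.4) exceeds $c_1|v|^2$ with probability at most $e^{-c|v|}$. By (4.1), the last term does so with probability at most $C|v|^{-d-1}$.

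Cover $a_n\Theta$ by the admissible cubes $v+Q$ for which each coordinate of $v$ is an integer, $-a_n$, or $a_n-1$. The sum of the two probabilities over $|v|\ge R\kappa_n$ tends to zero as $R\to\infty$, uniformly in $n$. Outside these events, for large $R$, the supremum of $\Lambda_n$ over all the cubes with $|v|\ge R\kappa_n$ is at most $m(0)-c_1R^2\kappa_n^2$. On the other hand, $\sup_Q\Lambda_n\ge S(0)-C=m(0)+O_{\Pr}(\kappa_n)$ on $E_K$. ∎

**THEOREM 6.** *Assume (A.1)–(A.4) and (1.3). Then (1.1) holds.*

*Proof.* If $\alpha<2$, (1.3) says that $\omega_j=o(j^{-1/\alpha})$. Hence in both cases

$$\sum_{j=1}^\infty\omega_j^2<\infty,\qquad\sum_{j=1}^n\omega_j=o(a_n).\tag{4.5}$$

By Theorem 5, $a_n\hat\theta_n=O_{\Pr}(1)$. It remains to prove (2.2).

Fix $v$ and $\delta$. Let $R_n^v$ and $T_n^v$ be $R_n$ and $T_n$ computed from the shifted sample $Y_i=X_i-v/a_n$. Thus
$$R_n^v(t)=-n^{-1}a_n^2\sum_ir_{t/a_n}(Y_i)+\tfrac12t'Vt.$$
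We shall show that, for every $v$,

$$R_n^v(t)\xrightarrow{\Pr}0\ \text{ for each }t,\qquad\sup_{\delta Q}R_n^v-\sup_{\delta Q}R_n\xrightarrow{\Pr}0.\tag{4.6}$$

This suffices, because
$$R_n(v+t)-R_n(v)-R_n^v(t)=t'(T_n^v-T_n+Vv).$$
The left side tends to zero in probability for each $t$. The right side is linear in $t$, so the convergence is uniform on $Q$. Then (2.2) follows from (4.6).

Assume for the moment that $v=0$ or $\alpha<2$. The ratio of the density of $Y_1$ to $f$ is then $1+O(1/a_n)$ uniformly. Since $P|r_\theta|=o(|\theta|)$ and $Pr_\theta=M(\theta)$,

$$a_n^2Er_{t/a_n}(Y_1)\to\tfrac12t'Vt\quad\text{uniformly on bounded sets}.\tag{4.7}$$

Together with (1.2) and (A.2), this proves the first part of (4.6).

We may assume that $B\ge|\phi|$. For $K\ge1$ let
$$\xi_i(t)=-n^{-1}a_n^2r_{t/a_n}(Y_i)I_{\{B(Y_i)\le Kn^{1/\alpha}\}},\qquad t\in Q.$$
These functions are uniformly bounded. They satisfy (3.1) up to a constant factor, and they satisfy the hypothesis of Lemma 4. Boundedness and (A.2) give $\sum_iE\xi_i(t)^2\to0$ for each $t$. Using a finite $s_k$-net of $Q$ and Theorem 2,
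$$\limsup_nE\sup_Q\sum_i\xi_i^2\le C\Big(s_k^{1/4}+\sum_{j\ge1}j^{-2\gamma}\omega(s_{j+k-1})^2\Big).$$
The right side tends to zero as $k\to\infty$, by (4.5) and dominated convergence. By Lemma 3, for any nonrandom continuous functions $\mu_n$,

$$\operatorname{Var}\sup_{\delta Q}\Big(\sum_i\xi_i-\mu_n\Big)\to0.\tag{4.8}$$

Let $\alpha=2$. Take $v=0$ and $K=1$. Since $PB^2<\infty$, no term is truncated with probability tending to one. By (4.8) there are constants $b_n$ with $\sup_{\delta Q}R_n-b_n\to0$ in probability. By (A.4) the location family of $f$ is differentiable in quadratic mean. So, for each $v$, the law of the shifted sample is contiguous to that of the original sample (van der Vaart, 1998, Chapters 6 and 7). Hence $R_n^v(t)\to0$ and $\sup_{\delta Q}R_n^v-b_n\to0$ in probability. This is (4.6).

Let $\alpha<2$. Put $b_n(v)=E\sup_{\delta Q}\sum_i(\xi_i-E\xi_i)$. By (3.2), Lemma 4 and (4.5), $b_n(0)=o(a_n)$. By (4.3),
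$$b_n(v)-b_n(0)=O(b_n(0)/a_n)\to0.$$
By (4.7) and (1.2), $\sum_iE\xi_i(t)\to-\frac12t'Vt$ uniformly on $Q$. Therefore (4.8) gives $\sup_{\delta Q}R_n^v=b_n(0)+o_{\Pr}(1)$ on the event that no term is truncated. This event has probability at least $1-CK^{-\alpha}$, with $C$ independent of $K$. Apply this to $v$ and to $0$, and let $K\to\infty$, to obtain (4.6). ∎

For maximum likelihood, conditions (A.1) and (A.2) can be dropped.

**THEOREM 7.** *Let $\alpha=2$. Let $f$ be positive and continuous, with finite Fisher information matrix $V$. Suppose that $\rho=-\log f$ satisfies (A.3) and that $\sum_j\omega(s_j)^2<\infty$. Then (1.1) holds with $\phi=\nabla\log f$. In particular, $\sqrt n\,\hat\theta_n$ converges in distribution to $N(0,V^{-1})$.*

*Proof.* Here $\Lambda_n$ is the log-likelihood ratio. The matrix $V$ is positive definite, since a density cannot be constant along a direction. Hence $\int\sqrt{f(x)f(x-\theta)}\,dx\le1-c|\theta|^2$ on $\Theta$, and

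$$Ee^{\Lambda_n(v)/2}\le e^{-c|v|^2},\qquad v\in\sqrt n\,\Theta.\tag{4.9}$$

On a set $A$ where $|g_{\theta_1}|$ and $|g_{\theta_2}|$ are bounded by a fixed constant, $|g_{\theta_1}-g_{\theta_2}|\le C|e^{-g_{\theta_1}/2}-e^{-g_{\theta_2}/2}|$. Thus

$$\|(g_{\theta_1}-g_{\theta_2})I_A\|\le C|\theta_1-\theta_2|.\tag{4.10}$$

We first prove that $\sqrt n\,\hat\theta_n=O_{\Pr}(1)$. Let $0<\delta\le1$. Put $\zeta_y(t)=-g_{t/\sqrt n}(y)$, $t\in\delta Q$, if the increments of this function are bounded by $L\omega(|s-t|)$, and put $\zeta_y=0$ otherwise. Let
$$S(v)=\sup_{\delta Q}\sum_i\zeta_{X_i-v/\sqrt n},\qquad m=ES(0).$$
By (4.10), Theorem 2 applies to the functions $t\mapsto\zeta_{X_i}(\delta t)/(C\delta)$. It gives
$$\sup_{\delta Q}\sum_i\zeta_{X_i}^2\le CN\varepsilon_\delta^2,\qquad\varepsilon_\delta^2=\delta^2+\sum_j\omega(\delta s_j)^2.$$
By Lemma 3, $E(S(0)-m)_+^q\le(Cq\varepsilon_\delta)^q$ for $q\ge2$. Since $\varepsilon_\delta\to0$ as $\delta\to0$, we can fix $\delta$ so that $Ee^{2(S(0)-m)}\le C$ for all $n$.

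A change of variables gives $E[e^{\Lambda_n(v)}e^{2(S(v)-m)}]=Ee^{2(S(0)-m)}$. By Hölder's inequality and (4.9),
$$Ee^{(\Lambda_n(v)+S(v)-m)/2}\le\big(Ee^{\Lambda_n(v)/3}\big)^{3/4}\big(Ee^{2(S(0)-m)}\big)^{1/4}\le Ce^{-c|v|^2}.$$
With probability tending to one, $\max_iB(X_i)\le\sqrt n$. On this event $\sup_{v+\delta Q}\Lambda_n=\Lambda_n(v)+S(v)$ for all cubes $v+\delta Q\subset\sqrt n\,\Theta$. Cover $\sqrt n\,\Theta$ by such cubes, as in Theorem 5. For each $x$, Markov's inequality shows that the supremum over the cubes with $|v|>R$ is below $m-x$, except with a probability that tends to zero as $R\to\infty$, uniformly in $n$. Since $\operatorname{Var}S(0)\le C$, we conclude that $\sqrt n\,\hat\theta_n=O_{\Pr}(1)$.

To prove (2.2), we check the inputs of the proof of Theorem 6 with $v=0$ and $K=1$. Local asymptotic normality gives $R_n(t)\to0$ in probability (van der Vaart, 1998, Theorem 7.2). Inequality (4.10) gives (3.1), up to a constant, for the truncated remainders $\xi_i$.

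Finally, let $q_n=e^{-g_{t/\sqrt n}/2}-1$. Then $2\sqrt n\,q_n\to-t'\phi$ in $L^2(P)$, and $|g_{t/\sqrt n}|\le C|q_n|$ on $\{B\le\sqrt n\}$. So $\sqrt n\,g_{t/\sqrt n}I_{\{B\le\sqrt n\}}\to t'\phi$ in probability, with uniformly integrable squares. This gives $\sum_iE\xi_i(t)^2\to0$. The rest of that proof applies unchanged, and Lemma 1 gives the result. ∎

## 5. NECESSITY OF THE CONDITIONS

The examples are built from periodic arrays of thin peaks.

**LEMMA 8.** *There is an integer $p\geq 1$ such that, for all large $j$, there is a $C^\infty$ function $\psi:\mathbb R^d\to[0,1]$, of period $s_j$ in each coordinate, with the following properties.*

(a) *$\psi$ vanishes at distance greater than $s_j^2$ from the centres of the dyadic cubes of side $s_j$.*

(b) *$|\nabla\psi|\le1/s_{j+p}$, and the average of $|\nabla\psi|^\alpha$ over a period is at most $s_j$.*

(c) *For each $U\in\mathbb R^d$, every cube of side $2s_j$ contains a cube of side $2s_{j+p}$ on which $\psi(U-\cdot)=1$.*

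*Proof.* Let $F:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $r=\sqrt d\,s_{j+p}$. At displacement $x$ from the nearest centre, let $\psi=F(\log|x|/\log r)$.

The gradient is supported in $r\le|x|\le\sqrt r$, where it is at most $C/(|x|\log(1/r))$. The integral of its $\alpha$th power over a period is at most $Cr^{(d-\alpha)/2}$ in the noncritical case, and at most $C/\log(1/r)$ in the critical case. In the first case $s_{j+p}=s_j^{2^p}$. In the second, $\ell_{j+2}\ge s_j^{-4}$ for large $j$. So for a suitable $p\ge3$ and large $j$, the integral is at most $s_j^{d+1}$ and $\sqrt r\le s_j^2$. This proves (a) and (b).

For (c), some peak of $\psi(U-\cdot)$ is centred within $s_j/2$ of the centre of the given cube in each coordinate. ∎

By (c), peaks belonging to different observations can be made to coincide, one scale after another.

**THEOREM 9.** *Let $\alpha=2$. In each of the following cases there are a positive $C^\infty$ density $f$, satisfying (A.1)–(A.4) with $\rho=-\log f$, and integers $n_k\to\infty$, with the stated property.*

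(a) *If $\sum_j\omega(s_j)^2=\infty$, then $\liminf_k\Pr\{\sqrt{n_k}\,|\hat\theta_{n_k}|>k\}\ge1/2$.*

(b) *If $\sum_j\omega(s_j)=\infty$, then $\sup_{|t|\le1}\Lambda_{n_k}(t)\to\infty$ in probability.*

*Proof.* Let $f_0$ be the density proportional to $\exp(-(1+|x|^2)^{1/2})$. We construct smooth functions $0\le h_k\le1$ with disjoint compact supports tending to infinity. We let $f_k$ be the density proportional to $f_0e^{h_1+\dots+h_k}$, and $f$ the density proportional to $f_0e^h$, where $h=\sum_kh_k$.

*Construction of $h_k$.* Choose $j_k$ so large that Lemma 8 applies from $j_k$ on, and that the numbers $\sigma_j=s_{j_k+pj}$, $j\geq 1$, satisfy
$$\sum_j\sigma_j\le4^{-k}/d,\qquad\omega(\sigma_1)\le1,\qquad\sigma_j\le\beta_j:=2^{-k}/j.$$
Let $\psi_j$ be the function of Lemma 8 with period $\sigma_j$. Put $w_j=\omega(\beta_j\sigma_{j+1})$. Then $\omega(\sigma_{j+2})\le w_j\le1$. By monotonicity, $\sum w_j^2=\infty$ in case (a) and $\sum w_j=\infty$ in case (b).

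Take a large radius $\varrho$, to be fixed later, and let $J=J_k=\lfloor\sqrt\varrho\rfloor$. Choose unit balls $D_1,\dots,D_J$ centred on the sphere $|x|=\varrho$, at distance at least $10d$ from each other and from all earlier balls. They have the same $f_{k-1}$-probability. Let $n=n_k$ be the integer part of its reciprocal, so that $n\asymp e^\varrho$. We require that $J_k/n_k\le2^{-k}/n_{k-1}$, with $n_0=1$.

Let $\chi_j$ be a smooth function with values in $[0,1]$, supported in $D_j$, equal to $1$ at depth $n^{-1/4}$ or more, and with $|\nabla\chi_j|\le Cn^{1/4}$. Define
$$h_k(x)=\sum_{j=1}^Jw_j\chi_j(x)\sin^2(\pi\sqrt n\,x_1/k^2)\,\psi_j(\sqrt n\,x).$$

*Verification of (A.1)–(A.4).* Within distance $\sqrt d$ of $D_j$ we have $f\asymp1/n$. On $D_j$,
$$|\nabla h_k(x)|\le Cw_j\sqrt n\,(\psi_j+|\nabla\psi_j|)(\sqrt n\,x).$$
By Lemma 8, $\int|\nabla h_k|^2f\le C4^{-k}$ and $\int h_kf_0\le C4^{-k}/n$. Thus $f$ has finite Fisher information.

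For each $x$, the set $x-\Theta$ meets at most one ball of the construction. If it meets the ball $D_j$ of stage $k$, concavity gives
$$|h(x-\theta_1)-h(x-\theta_2)|\le Cw_j\min(1,\sqrt n|\theta_1-\theta_2|/\sigma_{j+1})\le C\omega(\beta_j\sqrt n\,|\theta_1-\theta_2|).$$
Put $B(x)=1+\beta_j\sqrt n$ for such $x$, and $B(x)=1$ elsewhere. Then $PB^2\le C+C\sum_{k,j}4^{-k}j^{-2}<\infty$, and (A.3) holds.

The functions $g_\theta$, $\theta\in\Theta$, are uniformly bounded. So (A.2) follows from (4.10) and differentiability in quadratic mean. Condition (A.1) then follows from $M(\theta)=P(e^{-g_\theta}-1+g_\theta)$.

*The likelihood for $n=n_k$.* Samples of size $n$ from $f$ and from $f_{k-1}$ are within $C4^{-k}$ in total variation. We may therefore compute under $f_{k-1}$. Except with probability $O(2^{-k})$, no set $X_i-\Theta$ meets a ball of a later stage. Then
$$\Lambda_n(t)=\Lambda_n^\circ(t)+G(t)-G(0),\qquad G(t)=\sum_ih_k(X_i-t/\sqrt n),$$
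where $\Lambda_n^\circ$ is the log-likelihood ratio of $f_{k-1}$. The first two derivatives of $\log f_{k-1}$ are bounded. Hence there is $C_k$, independent of $\varrho$, such that $\sup_{|t|\le k^2}|\Lambda_n^\circ(t)|\le C_k$ with probability at least $1-1/k$.

Let $\Pi_j$ be the set of points $\sqrt nX_i$, reduced modulo $k^2\mathbb Z^d$, with $X_i\in D_j$. As $\varrho\to\infty$, the probability that some observation is within $2n^{-1/4}$ of the boundary of some $D_j$ tends to zero. Outside that event, for $|t|\le k^2$,
$$G(t)=\sum_{j=1}^Jw_j\sum_{U\in\Pi_j}\sin^2(\pi(U_1-t_1)/k^2)\,\psi_j(U-t).$$

Poisson approximation of the observations in $\bigcup_j D_j$ has total variation error $O(J/n)$. The conditional density on $D_j$ is log-Lipschitz, so each reduced point is uniform on the torus up to $O(k^2n^{-1/2})$ in total variation. With an error tending to zero as $\varrho\to\infty$, we may thus take the $\Pi_j$ to be independent uniform Poisson processes of total mass one. Put
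$$\eta_j(u)=\max_{U\in\Pi_j}\sin^2(\pi(U_1-u)/k^2),\qquad\Gamma(u)=\sum_{j=1}^Jw_j\eta_j(u),$$
with $\max\emptyset=0$. The $\eta_j$ are i.i.d. stationary processes with Lipschitz constant $\pi/k^2$.

By Lemma 8(a), except with probability $O(\sum_j\sigma_j)$, we have $G(0)=0$ and, for each $j$, the functions $\psi_j(U-\cdot)$, $U\in\Pi_j$, have disjoint supports. Then

$$G(t)\le\Gamma(t_1)\qquad\text{for all }|t|\le k^2.\tag{5.1}$$

Conversely, let $|t^\circ|\le k^2-1$, and start from the cube of side $2\sigma_1$ centred at $t^\circ$. At step $j$, choose $U\in\Pi_j$ attaining $\eta_j$ at the first coordinate of the centre of the current cube. By Lemma 8(c), pass to a subcube of side $2\sigma_{j+1}$ on which $\psi_j(U-\cdot)=1$. If $\Pi_j$ is empty, take any subcube of that side. A point $t^*$ of the last cube satisfies

$$|t^*-t^\circ|\le1,\qquad G(t^*)\ge\Gamma(t_1^*)-2\pi\sum_j\sigma_j\ge\Gamma(t_1^*)-1.\tag{5.2}$$

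*Case (a).* Let $b^2=\sum_{j\le J}w_j^2$, which tends to infinity with $\varrho$. By stationarity the derivatives $\eta_j'(u)$ have mean zero for almost every $u$. So, for each $u_0$,
$$E\sup_{|u-u_0|\le k}|\Gamma(u)-\Gamma(u_0)|\le\int_{u_0-k}^{u_0+k}E|\Gamma'(u)|\,du\le2\pi b/k.$$
The variables $\eta_j(k^2/2)-\eta_j(0)$ are bounded, centred and nondegenerate, with a law that does not depend on $k$. By Lindeberg's theorem, $(\Gamma(k^2/2)-\Gamma(0))/b$ converges as $\varrho\to\infty$ to a fixed nondegenerate centred normal law.

For large $\varrho$, it follows that the next two events hold together with probability at least $1/2-C/\sqrt k$:
$$\Gamma(k^2/2)-\Gamma(0)\ge\frac{3b}{\sqrt k},\qquad\max_{u_0\in\{0,k^2/2\}}\ \sup_{|u-u_0|\le k}|\Gamma(u)-\Gamma(u_0)|\le\frac b{\sqrt k}.$$
Take $t^\circ=(k^2/2,0,\dots,0)$. By (5.1) and (5.2),
$$\Lambda_n(t^*)-\sup_{|t|\le k}\Lambda_n(t)\ge b/\sqrt k-1-2C_k.$$
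Choose $\varrho$ so large that this is positive and that the approximation errors above are at most $1/k$. This proves (a).

*Case (b).* Take $t^\circ=0$ and $k\geq 2$. Then $\Gamma(t_1^*)\ge\sum_{j\le J}w_j\min_{|u|\le1}\eta_j(u)$. The minima are i.i.d. and bounded, with positive mean. By Chebyshev's inequality the sum tends to infinity in probability as $\varrho\to\infty$. Choose $\varrho$ so that it exceeds $C_k+k+1$ with probability at least $1-1/k$, and so that the approximation errors are at most $1/k$. Then $\Lambda_n(t^*)\ge k$ with probability tending to one. ∎

In the next example all the peaks have the same height. The number of peaks that can be made to coincide then has a nonzero drift in $\theta$.

**THEOREM 10.** *Let $0<\nu<1/2$ and $\nu\le1-1/\alpha$. Suppose that $\limsup_jj^\nu\omega(s_j)>0$. Then there are a pair $(\rho,f)$ satisfying (A.1)–(A.4), a number $\varepsilon>0$, and a sequence of sample sizes along which*
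$$\liminf\Pr\{|\hat\theta_n+V^{-1}P_n\phi|>\varepsilon n^{-\nu}\}>0.$$
*If $\nu<1-1/\alpha$, then also $\Pr\{|\hat\theta_n|>\varepsilon n^{-\nu}\}\to1$ along this sequence.*

*Proof.* Let $f$ be proportional to $(1+|x|^2)^{-(d+\alpha)/2}$ if $\alpha<2$, and to $(1+|x|^2)^{-(d+3)/2}$ if $\alpha=2$. Then (A.4) holds, $EX=0$ and $\|X\|<\infty$.

*Construction.* For $n$ a power of $2^d$, put $w=n^{-\nu}$ and $\sigma_j=s_{n+pj}$. By the hypothesis and monotonicity, $w\le C\omega(\sigma_{n+1})$ for infinitely many such $n$. We select from them a rapidly increasing sequence $n_k$.

For $n=n_k$, divide $[1,2)^d$ into $n$ equal dyadic cubes $D_j$. Let $\psi_j$ be the function of Lemma 8 with period $\sigma_j$, and put
$$h_k=w\sum_{j=1}^n\psi_jI_{D_j}.$$
This function is smooth, and $\int(h_k+|\nabla h_k|^\alpha)\le Cs_n$. Write $w_k$ and $\tau_k$ for $w$ and $\sigma_{n+1}$ at stage $k$. The increments of $h_k$ at distance $s$ are at most $w_k\min(1,s/\tau_k)$.

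We require that $w_{k+1}\le\min(w_k/2,1/n_k)$ and $w_{k+1}/\tau_{k+1}\ge2w_k/\tau_k$. Sum separately over $\tau_k\le s$ and $\tau_k>s$. Each sum is at most twice its largest term, so concavity gives
$$\sum_kw_k\min(1,s/\tau_k)\le C\omega(s).$$
Thus $h=\sum_kh_k$ has modulus $C\omega$ and belongs to $W^{1,\alpha}(\mathbb R^d)$. Define
$$\rho(x)=\tfrac12|x|^2-h(x)+x'P\nabla h.$$

Condition (A.3) holds with $B(x)=1+|x|$. Since $f$ is bounded, (A.2) holds with $\phi(x)=-x+\nabla h(x)-P\nabla h$. The gradient of $M$ vanishes at $0$, and its Hessian is $I-\int h(y)\nabla^2f(y+\theta)\,dy$. If $n_1$ is large, the eigenvalues of this matrix lie in $[1/2,2]$. So (A.1) holds.

*The criterion for $n=n_k$.* Let $g^\circ$ and $\phi^\circ$ be defined in the same way from $h_1+\dots+h_{k-1}$. This smooth kernel is fixed before $n_k$ is chosen. By Taylor's formula and the law of large numbers, we can take $n_k$ so large that, with probability at least $1-1/k$,

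$$0\le P_ng^\circ_\theta-\theta'P_n\phi^\circ\le2|\theta|^2\qquad\text{for }|\theta|\le w.\tag{5.3}$$

All limits below are as $k\to\infty$. Since $\|\phi-\phi^\circ\|\to0$ and $a_nw\ge1$, (1.2) gives $P_n\phi^\circ=P_n\phi+o_{\Pr}(w)$. Also, uniformly on $\Theta$,

$$P_ng_\theta=P_ng_\theta^\circ-P_nh_k(\cdot-\theta)+P_nh_k+o(w^2).\tag{5.4}$$

Let $N(\theta)$ be the number of cubes $D_j$ that contain some $X_i-\theta$. Then
$$EN(\theta)=\sum_j\big(1-(1-p_j(\theta))^n\big),\qquad p_j(\theta)=\int_{D_j}f(y+\theta)\,dy\asymp1/n.$$
The derivative $\partial_1f$ is negative near $[1,2]^d$. Hence, for small $\theta$ and some $0<c_1\le1$,

$$|\nabla EN(\theta)|\le Cn,\qquad\partial_1EN(\theta)\le-c_1n.\tag{5.5}$$

Moreover,

$$\sup_{|\theta|\le w}|N(\theta)-EN(\theta)|=O_{\Pr}(\sqrt{n\log n})=o_{\Pr}(nw).\tag{5.6}$$

On a grid of mesh $1/n$, this follows from the bounded differences inequality. Moving from a grid point $\theta$ by at most $1/n$ in each coordinate changes $N$ by at most the number of points $X_i-\theta$ that are this close to a face of some $D_j$. That number is binomial with mean $O(n^{1/d})$. By Hoeffding's inequality it is $O_{\Pr}(\sqrt{n\log n})$ uniformly over the grid. The corresponding change in $EN$ is $O(1)$. This proves (5.6).

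By Lemma 8(a), the probability that two points $X_i-\theta$ lie in the support of the same $\psi_jI_{D_j}$, for some $j$ and some $\theta\in\Theta$, is $O(n^2\sum_j\sigma_j)=o(1)$. Outside that event,

$$P_nh_k(\cdot-\theta)\le wN(\theta)/n\qquad\text{for all }\theta\in\Theta.\tag{5.7}$$

Put $\delta=c_1/4$ and $\theta^\circ=(-\delta w,0,\dots,0)$. With probability tending to one, no $X_i-\theta^\circ$ is within $\sqrt d\,\sigma_1$ of a face. Select one observation in each occupied cube and apply Lemma 8(c) successively, as for (5.2). We obtain $\theta^*$ with

$$|\theta^*-\theta^\circ|\le\sqrt d\,\sigma_1,\qquad P_nh_k(\cdot-\theta^*)\ge wN(\theta^\circ)/n.\tag{5.8}$$

Let $0<\varepsilon<1/3$. On the event $A_n=\{|P_n\phi|\le\varepsilon w\}$, relations (5.3)–(5.8) give
$$P_ng_{\theta^*}-\inf_{|\theta|\le3\varepsilon w}P_ng_\theta\le\big(2\delta^2-c_1\delta+C\varepsilon+o_{\Pr}(1)\big)w^2.$$
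Fix $\varepsilon$ so small that $2\delta^2-c_1\delta+C\varepsilon<0$. Then, on $A_n$ and up to an event of vanishing probability,
$$|\hat\theta_n|>3\varepsilon w,\qquad|V^{-1}P_n\phi|\le2\varepsilon w.$$

If $\nu<1-1/\alpha$, then $\Pr(A_n)\to1$ by (1.2). If $\nu=1-1/\alpha$, then $\alpha<2$. In that case $a_nn^{-1}\sum_iX_i$ converges to a rotation invariant stable law, and $a_n(P_n-P)\nabla h\to0$ by the Marcinkiewicz–Zygmund law. So $\liminf\Pr(A_n)>0$. ∎

We can now state the main result.

**THEOREM 11.** *Let $d\ge2$, let $1<\alpha\le2$, and let $\omega$ be a modulus. The linearization (1.1) holds for every pair $(\rho,f)$ satisfying (A.1)–(A.4) if and only if (1.3) holds.*

*For $\alpha=2$, condition (1.3) is also equivalent to each of the following statements about the class of positive continuous densities $f$ with finite Fisher information for which $-\log f$ satisfies (A.3):*

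(i) *the maximum likelihood estimator of location is always asymptotically efficient;*

(ii) *it is always $\sqrt n$-consistent.*

*Proof.* Sufficiency is given by Theorems 6 and 7. Necessity follows from Theorem 9(a) when $\alpha=2$, and from Theorem 10 with $\nu=1-1/\alpha$ when $\alpha<2$. ∎

## 6. SOME APPLICATIONS

Every Hölder modulus satisfies (1.3). For $\alpha=2$, Theorems 6 and 7 therefore apply with (A.3) replaced by
$$|\rho(x-\theta_1)-\rho(x-\theta_2)|\le H(x)|\theta_1-\theta_2|^\beta,\qquad PH^{2/\beta}<\infty,$$
for any $0<\beta\le1$. The case $\beta=1$ is the classical condition.

The boundary lies at much weaker moduli. For small $s$, let $\lambda(s)=\log\log(1/s)$ in the noncritical case. In the critical case let $\lambda(s)=\log^*(1/s)$, the number of logarithms needed to bring $1/s$ below $1$. In both cases $\lambda(s_j)\asymp j$.

**THEOREM 12.** *Let $\nu>0$, and let $\omega$ be a modulus with $\omega(s)\asymp\lambda(s)^{-\nu}$ as $s\to0$.*

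(a) *Conditions (A.1)–(A.4) imply (1.1) if and only if $\nu>1-1/\alpha$. If $\nu<1-1/\alpha$, they imply $\hat\theta_n=O_{\Pr}(n^{-\nu})$, and they do not imply $\hat\theta_n=o_{\Pr}(n^{-\nu})$.*

(b) *Let $\alpha=2$. Consider the positive densities with finite Fisher information such that*
$$\sup_{|x-y|\le s}|\log f(x)-\log f(y)|=O(\lambda(s)^{-\nu})\qquad(s\to0).$$
*The maximum likelihood estimator of location is efficient for all of them if and only if $\nu>1/2$. If $1/2<\nu\le1$, there is one among them whose likelihood ratio statistic tends to infinity in probability along a subsequence, although the estimator is efficient.*

*Proof.* The first assertion of (a) is Theorem 11. If $\nu<1-1/\alpha$, then $\omega_j\asymp j^{-\gamma-\nu}$ gives $\kappa_n=O(a_nn^{-\nu})$. Theorems 5 and 10 give the rest of (a).

In (b), condition (A.3) holds with $B=1$, so sufficiency follows from Theorem 7. For the examples, repeat the construction of Theorem 9 with the same $\sigma_j$ and with $w_j=\omega(\sigma_{j+1}/\sqrt n)$. Condition (A.3) then holds with constant $B$, so $\log f$ has the required modulus.

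The rest of that proof uses only that $w_j\le1$ and that $\sum_{j\le J}w_j^2$, or $\sum_{j\le J}w_j$, tends to infinity with $\varrho$. At stage $k$ we now have
$$w_j\ge c_k(j+\log\log n)^{-\nu},\qquad J\asymp(\log n)^{1/2}.$$
The first sum therefore tends to infinity if $\nu\le1/2$, and the second if $\nu\le1$. ∎
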